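# Non-crossing regions for linear extremile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear extremile regression estimates its coefficients by a weighted average of regression quantiles. The fitted extremile lines have been observed not to cross on data where the quantile lines do. We ask how much of this is guaranteed when nothing is assumed about the response. The classical guarantee for quantile planes covers only the covariate mean. We prove that extremile planes are ordered on a whole neighbourhood of the mean, for every design and response, in every dimension. The neighbourhood is obtained by fitting the opposite extremile to the absolute value of a linear function of the covariates. For $\tau\ge2^{-1/2}$ it is the largest symmetric one, up to a universal factor and a change of level from $\tau$ to $\tau^2$. For log-concave designs, the guaranteed region lies between two Mahalanobis balls with radii of order $\min(\tau,1-\tau)$. In contrast, expectile planes can be out of order at the mean itself, and so can extremile planes computed from a cubic basis.

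## 1. Introduction

Tail risk in insurance, finance and hydrology is usually reported at several levels at once. Such a report makes sense only if a higher level gives a larger value. Fitted linear models need not respect this order, a problem known as crossing.

Extremiles were introduced by Daouia et al. (2019) and extended to regression by Daouia et al. (2022). For $1/2\le\tau<1$, put
$$
r=r(\tau)=\frac{\log 2}{\log(1/\tau)},\qquad J_\tau(u)=ru^{r-1},\qquad J_{1-\tau}(u)=J_\tau(1-u).
$$
Then $1/2\le(1-\tau)r\le\log2$. The $\tau$th extremile of a variable $W$ with left-continuous quantile function $Q_W$ is $\int_0^1Q_W(u)J_\tau(u)\,du$. For integer $r$, it is the expected maximum of $r$ independent copies of $W$.

Jiang et al. (2025) estimate linear extremile coefficients by integrating fitted quantile coefficients against $J_\tau$. In their motorcycle insurance example, two pairs of quantile lines cross, while the extremile and expectile lines do not. They present this as an advantage of extremiles. We therefore ask: *at which covariate values are the fitted extremile planes ordered, whatever the response may be?*

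Bassett and Koenker (1982) proved that regression quantiles are ordered at the covariate mean for every data set; see also Koenker (2005, Section 2.5). Away from the mean, Neocleous and Portnoy (2008) obtained monotonicity on a grid of levels, with probability tending to one under a correct model. He (1997), Bondell et al. (2010) and Chernozhukov et al. (2010) remove crossing by changing the estimator. Ghoshal and Chatterjee (2026) show that quantile denoising with a submodular penalty does not cross. For expectiles (Newey and Powell, 1987), Schulze Waltrup et al. (2015) studied crossing numerically. We know of no earlier distribution-free result that orders a continuum of unconstrained linear fits on a neighbourhood of the mean.

The paper makes three contributions.

(i) We give an explicit neighbourhood of the mean, depending only on the design, on which the extremile planes of all levels in $[1-\tau,\tau]$ are ordered. It applies to every data set and to every misspecified population model.

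(ii) We prove converses with dimension-free constants, for arbitrary designs and, more precisely, for symmetric and log-concave ones. Thus extremile planes can cross, and we determine the order of the distance from the mean at which this first becomes possible.

(iii) We study what remains true for finite bases, and we compare extremiles with quantiles and expectiles.

Section 2 defines the non-crossing region and determines its size. Section 3 treats finite bases and the two competing functionals. Section 4 works out two examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. The definition of the non-crossing region and its size

### 2.1. Estimation method

Let $X=(1,Z^\top)^\top$ with $Z\in\mathbb R^p$, and write $x=(1,z^\top)^\top$. The *design* is the law of $Z$. A *response* is any integrable variable $Y$ defined jointly with $Z$. The joint law may be an empirical distribution, so every data set is included. After centring the covariates, we assume the following.

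**C1:** $E\|Z\|<\infty$, $EZ=0$, and $Z$ is not concentrated on a hyperplane.

Let $\rho_u(y)=y\{u-I(y<0)\}$. Following Frumento and Bottai (2016), Jiang et al. (2025) minimize
$$
\int_0^1E\rho_u\{Y-X^\top\gamma(u)\}\,du \tag{2.1}
$$
over functions $\gamma$ with coordinates in a linear space $\mathcal S$, and set
$$
\beta_\tau=\int_0^1\gamma(u)J_\tau(u)\,du. \tag{2.2}
$$
In this section $\gamma$ is unrestricted. Then $\gamma(u)$ is a regression quantile (Koenker and Bassett, 1978), and (2.2) is an L-estimator in the sense of Koenker and Portnoy (1987). A *version* is a measurable choice of a regression quantile for each $u\in(0,1)$.

For $\tau>1/2$, define
$$
g(u)=e\,r\,u^r\log(1/u),\qquad u_*=e^{-1/r}.
$$
The function $g$ increases from 0 to 1 on $(0,u_*]$. On $[u_*,1]$ it is concave and decreases to 0. For $0<c<1$, let $u_c<v_c$ be the two solutions of $g=c$.

**Proposition 2.1.** Under C1, every version is integrable and $\beta_\tau$ is continuous in $\tau$. For $\tau>1/2$,
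$$
er\,\frac{\partial\beta_\tau}{\partial r}=\int_0^1\{\gamma(v_c)-\gamma(u_c)\}\,dc. \tag{2.3}
$$

### 2.2. The definition of the non-crossing region

For $\tau\ne1/2$, define
$$
\mathcal R_\tau=\{z:\ \partial(x^\top\beta_\tau)/\partial\tau\ge0\ \text{ for every response and every version}\}.
$$
This closed convex set depends only on the design. Replacing $Y$ by $-Y$ shows that $\mathcal R_\tau=\mathcal R_{1-\tau}$, so we consider upper levels only.

For $h\in\mathbb R^p$ and $\tau\ge1/2$, apply (2.2) at level $1-\tau$ to the artificial response $|h^\top Z|$. Let $N_\tau(h)$ be the fitted value at $z=0$. By Lemma A.1, it does not depend on the version. Put
$$
\mathcal B_\tau=\{z:\ |h^\top z|\le N_\tau(h)\ \text{ for all }h\in\mathbb R^p\}.
$$

### 2.3. Properties under an arbitrary design

**Theorem 2.1.** Suppose that C1 holds, $1/2<\tau<1$ and $z\in\frac14\mathcal B_\tau$. Then, for every response and version, $t\mapsto x^\top\beta_t$ is nondecreasing on $[1-\tau,\tau]$. Moreover,
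$$
N_\tau(h)\ge\int_0^\infty \Pr(|h^\top Z|>y)^r\,dy, \tag{2.4}
$$
and $\mathcal B_\tau$ contains a neighbourhood of the origin.

With one covariate, the guarantee is computed by a single fit. Regress $|Z_i-\bar Z|$ on $Z_i$ at extremile level $1-\tau$, and let $N$ be the fitted value at $\bar Z$. No response vector can then put two extremile lines with levels in $[1-\tau,\tau]$ out of order on $[\bar Z-N/4,\bar Z+N/4]$.

The next theorem shows that the same sets also bound the region from outside.

**Theorem 2.2.** There is a universal constant $C$ such that, under C1 and for $2^{-1/2}\le\tau<1$,
$$
\tfrac14\mathcal B_\tau\ \subset\ \m�athcal R_\tau\cap(-\mathcal R_\tau)\ \subset\ C\,\mathcal B_{\tau^2}.
$$

**Remark 2.1.** The middle set is the largest subset of $\mathcal R_\tau$ that is symmetric about the mean. Replacing $\tau$ by $\tau^2$ halves $r$. The constant $C$ depends on neither the design, the dimension nor the level.

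### 2.4. Properties under symmetric and log-concave designs

Either of the following conditions gives a more precise answer.

**C2:** $Z$ and $-Z$ have the same law.

**C3:** $Z$ has a log-concave density, mean zero and identity covariance.

The normalization in C3 loses nothing, because (2.2) is affine equivariant. Define
$$
G_r(\pi)=\min\big[\pi,\ \pi^r\{1+r\log(1/\pi)\}\big],
$$
$$
\mathcal B_\tau^*=\Big\{z:\ |h^\top z|\le\int_0^\infty G_r\{\Pr(|h^\top Z|>y)\}\,dy\ \text{ for all }h\Big\}.
$$

**Theorem 2.3.** Under C1 and C2, for $1/2<\tau<1$,
$$
\tfrac18\mathcal B_\tau^*\subset\mathcal R_\tau\subset11\,\mathcal B_\tau^*.
$$

**Remark 2.2.** Let $\Pr(Z=0)=1/2$ and $\Pr(Z=\pm1)=1/4$. For large $r$, the radii of $\mathcal B_\tau$ and $\mathcal B_\tau^*$ are $2^{-r}$ and $(1+r\log2)2^{-r}$. Hence $\mathcal B_{\tau^2}$ cannot be replaced by $\mathcal B_\tau$ in Theorem 2.2.

**Theorem 2.4.** There is a universal constant $C$ such that the following hold under C3, for $1/2<\tau<1$.

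(a) The non-crossing region satisfies
$$
\{z:\|z\|\le(1-\tau)/10\}\subset\mathcal R_\tau\subset\{z:\|z\|\le C(1-\tau)\}.
$$

(b) Let $Z_1,\dots,Z_n$ be independent copies of $Z$, with $n\ge Cpr\log(er)$. With probability at least $1-4\exp\{-n/(Cr)\}$, the following is true simultaneously for all $(Y_1,\dots,Y_n)\in\mathbb R^n$. The sample extremile planes with levels in $[1-\tau,\tau]$ are ordered on $\{z:\|z-\bar Z\|\le1/(64r)\}$.

**Remark 2.3.** When $Z$ has a density, the outer bounds do not exploit ties. The responses constructed in their proofs produce crossing under every version.

## 3. Finite bases and other tail functionals

### 3.1. Estimation with a finite basis

The guarantee carries over to splines of degree zero.

**Theorem 3.1.** Suppose that C1 holds and $1/2<\tau<1$. Let $\mathcal S$ consist of the step functions on a finite partition of $(0,1)$ into intervals of length at most $\eta<1$. Then $t\mapsto x^\top\beta_t$ is nondecreasing on $[1-\tau,\tau]$, for every response, whenever
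$$
|h^\top z|\le\frac14\int_0^\infty\{\Pr(|h^\top Z|>y)-\eta\}_+^r\,dy\quad\text{for all }h.
$$
Under C3, this includes the ball of radius $(1-\eta)^{r+1}/\{8(r+1)\}$.

A mesh $\eta\le1-\tau$ therefore preserves the order of the radius. For three central levels, there is also a guarantee that does not depend on the basis.

**Theorem 3.2.** Suppose that C1 holds. Let $\mathcal S$ be any finite-dimensional space of bounded functions containing $1$ and $u$. For every response, the planes at levels $1-2^{-1/2}$, $1/2$ and $2^{-1/2}$ are ordered at $z$ whenever
$$
|h^\top z|\le\frac34\int_0^{1/3}Q_{|h^\top Z|}(t)\,dt\quad\text{for all }h.
$$

Section 4.2 shows that no such basis-free statement holds at high levels.

### 3.2. Comparison between extremiles, quantiles and expectiles

For two quantile planes, the guaranteed region can be found exactly.

**Proposition 3.1.** Under C1 and C2, let $0<u<v<1$. Then $x^\top\gamma(u)\le x^\top\gamma(v)$ for every response and version if and only if
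$$
|h^\top z|\le Q_{|h^\top Z|}(v-u)\quad\text{for all }h.
$$

If $Z$ has a positive density, this is the set of points with halfspace depth at least $\{1-(v-u)\}/2$. It shrinks to the mean as the two levels approach each other. The extremile region does not shrink when the grid of levels is refined.

Expectile planes also vary smoothly with the level, but smoothness alone gives no guarantee.

**Proposition 3.2.** Suppose that C1 holds, $E\|Z\|^2<\infty$, and every open halfspace has positive probability. For every $\tau\ne1/2$ and every $z$, including $z=0$, there is a bounded response whose fitted linear expectile at $z$ has a negative derivative at level $\tau$.

## 4. Examples

### 4.1. Example 1: the Gaussian design

Let $Z\sim N(0,I_p)$ and $\kappa(t)=\Phi^{-1}\{(1+t)/2\}$. By rotation invariance, $\mathcal R_\tau$ is a ball. Its radius $\varrho_\tau$ satisfies
$$
\Big\{\int_0^1\frac{dc}{\kappa(v_c-u_c)}\Big\}^{-1}\le\varrho_\tau\le2\int_0^1\kappa(v_c-u_c)\,dc.
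$$
The upper bound is Lemma A.4 with $S=|h^\top Z|$. For the lower bound, let $\alpha_c$ and $h_c$ be the intercept and slope of $\gamma(v_c)-\gamma(u_c)$. Proposition 3.1 gives $\|h_c\|\le\alpha_c/\kappa(v_c-u_c)$. As $c$ increases, $\alpha_c$ decreases and $1/\kappa(v_c-u_c)$ increases. Chebyshev's integral inequality and (2.3) then give the bound.

The three methods compare as follows.

| Planes | Region on which the order is guaranteed |
|---|---|
| Quantiles at $u<v$ | ball of radius $\kappa(v-u)$, which vanishes as $v-u\to0$ |
| Expectiles at levels near $\tau\ne1/2$ | empty |
| Extremiles at levels near $\tau$ | ball with radius of order $\min(\tau,1-\tau)$ |

### 4.2. Example 2: the cubic basis

Jiang et al. (2025) compute with polynomials of degree three. Let $\mathcal S$ be the space of all cubics, and let $Y=\pm1$ with equal probabilities, independently of $Z$. Put
$$
w=2u-1,\quad w_1=\sqrt{4/15},\quad w_2=\sqrt{14/15},\quad k=w_1^2+w_1w_2+w_2^2,
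$$
$$
q(u)=\frac{w(k-w^2)}{w_1w_2(w_1+w_2)}.
$$
The function $q$ has the sign of $w$, and $|q|>1$ exactly when $w_1<|w|<w_2$. Hence, almost everywhere,
$$
\Pr\{Y<q(u)\}-u=\tfrac12\{\operatorname{sign}(w)I(w_1<|w|<w_2)-w\}.
$$
This odd function of $w$ is orthogonal to every cubic, because $(w_2^2-w_1^2)/2=1/3$ and $(w_2^4-w_1^4)/4=1/5$. Thus $\gamma(u)=(q(u),0^\top)^\top$ minimizes (2.1). Any other minimizer must have the same residual signs. It therefore agrees with this one at $w=\pm w_1,\pm w_2$, and so everywhere.

Integration by parts gives $\partial(x^\top\beta_\tau)/\partial r=\int_0^1u^r\log(1/u)q'(u)\,du$. This has the sign of
$$
\frac{12(r+1)^2(2r+5)}{(r+2)^2(r+3)^2}-(3-k).
$$
The fraction decreases for $r\ge13$ and is below $1.27$ at $r=13$, whereas $3-k>1.30$. Since $r(0.95)>13$, the fitted extremile is strictly decreasing in $\tau$ on $[0.95,1)$, at every covariate value. Every conditional quantile is linear in this example, so the failure comes from the basis alone.

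## 5. Conclusion

Averaging regression quantiles with extremile weights extends the Bassett–Koenker guarantee from the covariate mean to a neighbourhood of it. For log-concave designs, this neighbourhood shrinks in proportion to the tail probability. An absence of crossing over the whole range of the covariates is therefore a feature of the particular data.

We have not found the optimal constants. For arbitrary designs, our converse concerns the symmetric part of the region and levels $\tau\ge2^{-1/2}$. It also remains open whether Theorem 3.1 extends to smooth splines on a fine mesh.

## Appendix. Proof of Theorems

Write $q_u=X^\top\gamma(u)=a(u)+b(u)^\top Z$. A *layer of mass $t$* is a random variable $\phi\in[0,1]$ with $E\phi=t$ and $E\phi Z=0$. We use two elementary facts.

- If $W\ge0$, $0\le\phi\le1$ and $E\phi\ge t$, then $E\phi W\ge\int_0^tQ_W$.
- (Hardy's lemma.) If $\int_0^tf_1\le\int_0^tf_2$ for all $t$, then $\int f_1\omega\le\int f_2\omega$ for every nonnegative nonincreasing $\omega$.

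Parts (a) and (b) of the first lemma restate the classical duality between regression quantiles and rank scores (Bassett and Koenker, 1982; Gutenbrunner and Jurečková, 1992).

**Lemma A.1.** (a) A vector $\theta$ is a regression quantile at level $u$ if and only if some layer of mass $u$ equals 1 on $\{Y<X^\top\theta\}$ and 0 on $\{Y>X^\top\theta\}$. Such a layer has the same property for every regression quantile at that level.

(b) Let $\psi_u$ be such a layer, and put $\psi_0=0$ and $\psi_1=1$. The function $a$ is nondecreasing and integrable, and
$$
\int_0^ua=E\psi_uY=\min\{E\phi Y:\ \phi\text{ is a layer of mass }u\}.
$$

(c) For $s\in[0,1]$ and $v\in(0,1)$, with the minimum taken over layers of mass $s$,
$$
\int_v^s\{a(t)-a(v)\}\,dt=E|\psi_s-\psi_v||Y-q_v|
=\min_\phi E\{\phi(Y-q_v)_++(1-\phi)(Y-q_v)_-\}.
$$

**Proof.** The criterion in (a) is the subgradient condition. For a layer $\psi$ of mass $u$, we have $\rho_u(Y-X^\top\theta)\ge(u-\psi)(Y-X^\top\theta)$, with equality exactly under the stated sign conditions. The expectation of the right side does not depend on $\theta$. This proves the second assertion.

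For any layer $\phi$ of mass $s$,
$$
(\phi-\psi_v)(Y-q_v)=|\phi-\psi_v||Y-q_v|=\phi(Y-q_v)_++(1-\phi)(Y-q_v)_-.
$$
The expectation is $E\phi Y-E\psi_vY-(s-v)a(v)$, which is therefore nonnegative. Taking $s=v$ gives the minimum in (b). Taking $\phi=\psi_s$ shows that $s\mapsto E\psi_sY$ is convex, with subgradient $a(v)$ at $v$. It is continuous at 0 and 1 because $Y$ is integrable. This proves (b), and (c) follows. ∎

Fix $0<u\le v<1$. Put $\alpha=a(v)-a(u)$ and $h=b(v)-b(u)$, and let $d(t)$ be the distance from $a(t)$ to $[a(u),a(v)]$. If $[s_1,s_2]\supset[u,v]$, part (c) and the triangle inequality give
$$
E|\psi_{s_2}-\psi_{s_1}||Y-q_v|\le\int_{s_1}^{s_2}|a-a(v)|. \tag{A.1}
$$
Adding the same inequality for $q_u$ yields
$$
E|\psi_{s_2}-\psi_{s_1}||\alpha+h^\top Z|\le(s_2-s_1)\alpha+2\int_{s_1}^{s_2}d. \tag{A.2}
$$

For any $h$, let $L_h(t)$ be the minimum of $E\phi|h^\top Z|$ over layers of mass $t$. By Lemma A.1(b), $L_h$ is convex, $L_h(0)=0$, and
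$$
N_\tau(h)=\int_0^1L_h'(t)\,r(1-t)^{r-1}\,dt. \tag{A.3}
$$
In particular, $N_\tau(h)$ is nonincreasing in $\tau$.

**Lemma A.2.** With $u,v,\alpha,h$ as above and $\tau\ge1/2$,
$$
N_\tau(h)\le2\alpha+\frac2{1-u}\int_v^1\{a-a(v)\}+2\int_0^1\{a(u)-a(s)\}_+\,rs^{r-1}\,ds.
$$

**Proof.** Let $m=(1-u)^{-1}\int_v^1\{a-a(v)\}$. For $t\ge1-u$, apply (A.2) on $[1-t,1]$. Since $1-\psi_{1-t}$ is a layer of mass $t$,
$$
L_h(t)\le2t\alpha+2tm+2\int_0^t\{a(u)-a(1-s)\}_+\,ds.
$$
The last integral vanishes at $t=1-u$, so convexity extends the inequality to $t<1-u$. Apply Hardy's lemma to (A.3). ∎

**Proof of Proposition 2.1.** On $[0,1]$, inequality (A.1) gives $E|q_v|\le E|Y|+\int|a|+|a(v)|$. Under C1, $E|X^\top\theta|$ is a norm in $\theta$, so $\gamma$ is integrable. Dominated convergence gives continuity, and it permits differentiation when $r>1$. Finally, $er\,\partial(ru^{r-1})/\partial r=-g'(u)$. Substituting $c=g(u)$ on each monotone branch gives (2.3). ∎

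From now on, $\alpha_c$ and $h_c$ denote the intercept and slope of $\gamma(v_c)-\gamma(u_c)$, and $\bar\alpha=\int_0^1\alpha_c\,dc$.

**Proof of Theorem 2.1.** Apply Lemma A.2 to $(u_c,v_c)$. Since $u_c\le u_*\le v_c$,
$$
N_\tau(h_c)\le2\alpha_c+2\int_0^1\big[a\{1-s(1-u_*)\}-a(u_*)\big]ds+2\int_0^1\{a(u_*)-a(s^{1/r})\}_+\,ds.
$$
Concavity of $g$ on $[u_*,1]$ gives $1-s(1-u_*)\le v_s$. Also $s=g(u_s)\ge u_s^r$. The two integrals are thus at most $\int\{a(v_s)-a(u_*)\}ds$ and $\int\{a(u_*)-a(u_s)\}ds$. Hence
$$
N_\tau(h_c)\le2\alpha_c+2\bar\alpha.
$$
For $z\in\frac14\mathcal B_\tau$, it follows that
$$
\int_0^1(\alpha_c+h_c^\top z)\,dc\ge\bar\alpha-\tfrac14(2\bar\alpha+2\bar\alpha)=0.
$$
By (2.3), $z\in\mathcal R_\tau$. Since $\mathcal B_\tau\subset\mathcal B_t$ for $1/2<t\le\tau$, reflection and continuity give monotonicity on $[1-\tau,\tau]$.

The bound $L_h(t)\ge\int_0^tQ_{|h^\top Z|}$ and Hardy's lemma give (2.4). Its right side is continuous in $h$ and positive for $h\ne0$. It is therefore bounded below on the unit sphere, which proves the last assertion. ∎

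**Proof of Theorem 2.2.** The first inclusion follows from Theorem 2.1. For the second, write $N=N_{\tau^2}$ and $j(u)=(r/2)u^{r/2-1}$. The function $j$ is nondecreasing because $r\ge2$. Fix a numerical constant $\lambda_0\ge2$ such that $\epsilon=2e\lambda_0e^{-\lambda_0/2}\le1/14$. Put $K=e^{\lambda_0/2}$ and $u_0=e^{-\lambda_0/r}<u_*$. Direct calculation gives
$$
0\le g'\le\epsilon j\ \text{ on }(0,u_0],\qquad Kg(u_0)=\epsilon/2. \tag{A.4}
$$
Let $\pm z\in\mathcal R_\tau$ and $A=\sup\{|h^\top z|:N(h)=1\}$. This is finite by (2.4), and we must bound it by a universal constant. Fix $h$ with $N(h)=1$, and put $W=h^\top Z$.

**To construct the response.** Let a superscript 0 refer to the response $Y^0=-|W|$. By reflection and (A.3), $a^0\le0$ and $\int|a^0|j=1$. Monotonicity gives $|a^0(u_0)|\le u_0^{-r/2}=K$. Choose a sign $\sigma$ for which
$$
|\{\sigma h-b^0(u_0)\}^\top z|\ge|h^\top z|.
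$$
Given $Z$, assign the observation to a bottom group with probability $\psi^0_{u_0}$. Split the remaining observations by an independent coin into a middle group of mass $u_*-u_0$ and a top group of mass $1-u_*$. The indicator of each group is a layer. Define
$$
Y=\begin{cases}Y^0&\text{in the bottom group},\\ q^0_{u_0}&\text{in the middle group},\\ \sigma W&\text{in the top group}.\end{cases}
$$
In the bottom group, $Y^0\le\min(q^0_{u_0},\sigma W)$. In the other two, $q^0_{u_0}\le Y^0\le\sigma W$. By Lemma A.1(a), we may therefore take
$$
q_u=q^0_{u_0}\quad(u_0\le u\le u_*),\qquad q_u=\sigma W\quad(u>u_*).
$$
Below $u_0$, take any version.

**To control the lower planes.** By construction, $(Y-q_{u_0})_-=(Y^0-q_{u_0})_-$. The positive part $(Y-q_{u_0})_+$ exceeds $(Y^0-q_{u_0})_+$ by at most $2|W|$, and only outside the bottom group. The integral of $|W|$ outside that group is $\int_{u_0}^1|a^0|$. For $u<u_0$, use $\phi=\psi_u^0$ in Lemma A.1(c) to obtain
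$$
\int_u^{u_0}\{a(u_0)-a\}\le\int_u^{u_0}\{a^0(u_0)-a^0\}+2\int_{u_0}^1|a^0|\le2\int_u^1|a^0|.
$$
Put $f=\{a(u_0)-a\}_+$. Hardy's lemma, applied after reflection, gives $\int fj\le2$.

Above $u_0$ we have $a-a(u_0)\le K$. Lemma A.2 at level $\tau^2$ thus yields $N\{b(u_0)-b(u)\}\le2f(u)+2K+4$. By (A.4),
$$
\int_0^{u_0}fg'\le2\epsilon,\qquad \int_0^{u_0}N\{b(u_0)-b(u)\}g'(u)\,du\le7\epsilon. \tag{A.5}
$$

**To bound $A$.** For this response, the right side of (2.3) is
$$
(0,\sigma h^\top)^\top-\gamma(u_0)+\int_0^{u_0}\{\gamma(u_0)-\gamma(u)\}g'(u)\,du.
$$
By (A.5), its intercept is at most $K+2\epsilon$. The inner product of its slope with $z$ has absolute value at least $|h^\top z|-7\epsilon A$. Because $\pm z\in\mathcal R_\tau$, this absolute value cannot exceed the intercept. Taking the supremum over $h$ gives $A\le K+2\epsilon+A/2$, so $A\le2K+1$. ∎

The remaining theorems use one more inner bound and one more outer bound.

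**Lemma A.3.** Let $[u_c,v_c]\subset(0,1)$, $0<c<1$, be any family of intervals that shrinks as $c$ increases, with $\gamma(v_c)-\gamma(u_c)$ integrable. Let $D(\pi)$ be the Lebesgue measure of $\{c:v_c-u_c>1-\pi\}$. Let $\Gamma\le D$ be continuous, convex and nondecreasing on $[0,1]$, with $\Gamma(0)=0$. For $W\ge0$, put $M(W)=\int_0^\infty\Gamma\{\Pr(W>y)\}\,dy$. If $|h^\top z|\le M(|h^\top Z|)/4$ for all $h$, then
$$
\int_0^1x^\top\{\gamma(v_c)-\gamma(u_c)\}\,dc\ge0.
$$

**Proof.** Take a point $\bar u$ common to all the intervals, and put $T=|a(U)-a(\bar u)|$ with $U$ uniform. If $\alpha_c\le y$, then $v_c-u_c\le\Pr(T\le y)$. Thus $D\{\Pr(T>y)\}$ is at most the measure of $\{c:\alpha_c>y\}$, and $M(T)\le\bar\alpha$.

Fix $c$, and define $d$ as in (A.2) for the pair $(u_c,v_c)$. It vanishes on $[u_c,v_c]$, increases away from that interval, and satisfies $d(U)\le T$. For $t\ge v_c-u_c$, there is therefore an interval of length $t$, containing $[u_c,v_c]$, on which the integral of $d$ is at most $\int_0^tQ_T$. For its endpoints, $E|\psi_{s_2}-\psi_{s_1}|\ge t$. So (A.2) gives
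$$
\int_0^tQ_{|h_c^\top Z|}\le t\alpha_c+\int_0^tQ_{|\alpha_c+h_c^\top Z|}\le2t\alpha_c+2\int_0^tQ_T.
$$
At $t=v_c-u_c$ the last integral may be omitted, so convexity extends the bound to smaller $t$.

Since $M(W)=\int_0^1Q_W(t)\Gamma'(1-t)\,dt$, Hardy's lemma gives $M(|h_c^\top Z|)\le2\alpha_c+2\bar\alpha$. Conclude as in the proof of Theorem 2.1. ∎

We return to the intervals defined by $g$. For them,
$$
G_r\le D\le2eG_r. \tag{A.6}
$$
To prove this, put $\lambda=r\log(1/\pi)$. The interval $[\pi u_*,\,1-\pi(1-u_*)]$ has length $1-\pi$. At its left endpoint $g=(1+\lambda)e^{-\lambda}$, and at its right endpoint $g\ge\pi$ by concavity. This gives the lower bound.

Conversely, $v_c-u_c>1-\pi$ implies $u_c<\pi$ and $1-v_c<\pi$. The first inequality gives $c\le e(1+\lambda)e^{-\lambda}$. If $r\ge2$, this is at most $2e\,e^{-\lambda/2}\le2e\pi$. If $r<2$, the second gives $c\le er(1-v_c)\le2e\pi$. This proves (A.6).

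The next construction uses a uniform level $U$ with $E(Z\mid U)=0$, as in the representation of Carlier et al. (2016).

**Lemma A.4.** Let $S\ge|h^\top Z|$ be integrable, with $E(Z\mid S)=0$. Every $z\in\mathcal R_\tau$ satisfies
$$
|h^\top z|\le2\int_0^1Q_S(v_c-u_c)\,dc\le4e\int_0^\infty G_r\{\Pr(S>y)\}\,dy.
$$

**Proof.** By rounding up to a grid whose mesh tends to zero, we may assume that $S$ is discrete. Let $w(u)$ be the length of the interval $\{g\ge g(u)\}$. This map preserves the uniform law. The step function $s(u)=Q_S\{w(u)\}$ decreases up to $u_*$ and increases afterwards.

Construct a uniform $U$ with $s(U)=S$, conditionally independent of $Z$ given $S$. Then $E(Z\mid U)=0$. Define
$$
q_u=-s(u)\quad(u<u_*),\qquad q_u=s(u)+h^\top Z\quad(u>u_*),\qquad Y=q_U.
$$
Because $s(U)\ge|h^\top Z|$, we have $Y\le q_u$ on $\{U\le u\}$ and $Y\ge q_u$ on $\{U>u\}$. By Lemma A.1(a), these planes are regression quantiles.

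At $z$, the right side of (2.3) evaluates to $h^\top z+2\int Q_S(v_c-u_c)\,dc$, which must be nonnegative. Repeating the argument with $-h$ proves the first inequality. The integral of $Q_S(v_c-u_c)$ equals $\int_0^\infty D\{\Pr(S>y)\}\,dy$, so (A.6) proves the second. ∎

This also verifies Remark 2.3. In both constructions, each prescribed plane is used on an interval of levels and equals $Y$ on the corresponding group. At an interior level, $\psi_u$ can be chosen strictly between 0 and 1 on that group. By Lemma A.1(a), every minimizer interpolates the group. This determines the minimizer when $Z$ has a density.

**Proof of Theorem 2.3.** Under C2, $S=|h^\top Z|$ is admissible in Lemma A.4. Since $4e<11$, the outer bound follows.

For the inner bound, define $\Gamma(\pi)=(r/2)\int_0^\pi G_r(s)\,ds/s$. With $\lambda=r\log(1/\pi)$,
$$
G_r(\pi)/\pi=\min\{1,(1+\lambda)e^{-(1-1/r)\lambda}\}.
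$$
The second entry is log-concave in $\lambda$ and equals 1 at $\lambda=0$. The minimum is thus nonincreasing in $\lambda$, and $\Gamma$ is convex. Moreover,
$$
2\Gamma(\pi)=\int_\lambda^\infty\min\{e^{-y/r},(1+y)e^{-y}\}\,dy.
$$
The integrand is at least $e^{-(y-\lambda)}G_r(\pi)$. The integral is at most $\min\{r\pi,(2+\lambda)e^{-\lambda}\}$. This is at most $2G_r(\pi)$, where for $r\ge2$ we use $2+\lambda\le2e^{\lambda/2}$. Hence $G_r/2\le\Gamma\le G_r\le D$, and Lemma A.3 applies. ∎

**Proof of Theorem 2.4.** Let $\|h\|=1$ and $W=h^\top Z$. We use three standard facts under C3 (Lovász and Vempala, 2007, Section 5):

- The density of $W$ is at most 1.
- $\Pr(|W|>y)\le e^{1-y}$.
- Every orthogonal projection of $Z$ of dimension one or two has density at least a universal positive constant on the ball of radius $1/9$.

Below, $c_1,c_2,\dots$ are universal positive constants.

**To prove (a).** By (2.4), $N_\tau(h)\ge\int_0^{1/2}(1-2y)^r\,dy=1/\{2(r+1)\}$. Theorem 2.1 gives the inner radius $1/\{8(r+1)\}\ge(1-\tau)/10$.

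For the outer bound, we construct a variable $S$ for Lemma A.4. Put $\delta_i=2^{-i}/20$ and $A_i=\{\delta_{i+1}<|W|\le\delta_i\}$ for $i\ge0$, and let $A=\{|W|\le\delta_0\}$. The density lower bound gives, for all $\theta\in\mathbb R^p$,
$$
\Pr(A_i\cap\{\theta^\top Z\ge0\})\ge c_1\delta_i,\qquad E\{I_A(\theta^\top Z)_+\}\ge c_2\|\theta\|.
$$
For an event $F$, the compact convex set $\{E\phi X:0\le\phi\le I_F\}$ has support function $\vartheta\mapsto E\{I_F(X^\top\vartheta)_+\}$. The first bound therefore provides a layer $\phi_i\le I_{A_i}/2$ of mass $c_1\delta_i/2$. The second shows that every $m\in\mathbb R^p$ equals $E\phi Z$ for some $0\le\phi\le\|m\|I_A/c_2$.

Let $F_k=\{k<|W|\le k+1\}$ and $m_k=E(ZI_{F_k})$. By Cauchy–Schwarz, $\|m_k\|\le e^{(1-k)/2}$. Choose $0\le\phi_k'\le\|m_k\|I_A/c_2$ with $E\phi_k'Z=-m_k$. There is a universal integer $k_0\ge1$ with $\sum_{k\ge k_0}\phi_k'\le1/2$. Given $Z$, set

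- $S=\delta_i$ with probability $\phi_i$, for $i\ge0$;
- $S=k+1$ with probability $I_{F_k}+\phi_k'$, for $k\ge k_0$;
- $S=k_0$ otherwise.

Then $S\ge|W|$ and $E(Z\mid S)=0$. Also $\Pr(S\le y)\ge c_1y/4$ for $y\le\delta_0$, and $\Pr(S>y)\le c_3e^{-y/2}$. Together these give $\Pr(S>y)\le e^{-c_4y}$ for all $y\ge0$. Lemma A.4 now yields $|h^\top z|\le8e/(c_4r)$, which proves (a).

**To prove (b).** Put $t=1/(2r)$. Every slab of half-width $t/4$ has probability at most $t/2$. Slabs cut out at most $\Pi=\{2en/(p+1)\}^{2(p+1)}$ subsets of $2n$ points. Let $\Pr_n$ be the empirical law. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-\delta$, every slab $F$ satisfies
$$
{\Pr}_n(F)-\Pr(F)\le2\sqrt{{\Pr}_n(F)\log(4\Pi/\delta)/n}.
$$
Take $\delta=4\exp\{-n/(Cr)\}$. For large $C$, the condition on $n$ gives $16\log(4\Pi/\delta)/n\le t$. Hence all slabs of half-width $t/4$ have empirical mass at most $t$.

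For the centred empirical design, (2.4) then gives $N_\tau(h)\ge(t/4)(1-t)^r\ge1/(16r)$. Apply Theorem 2.1. ∎

**Proof of Theorem 3.1.** The check loss is affine in its level. On each cell, a minimizer of (2.1) is therefore a regression quantile at the cell's midpoint. Thus (2.3) holds with $u_c$ and $v_c$ replaced by the midpoints of their cells.

The new intervals are nested, and their lengths are at least $v_c-u_c-\eta$. Since $G_r(\pi)\ge\pi^r$, inequality (A.6) allows $\Gamma(\pi)=(\pi-\eta)_+^r$ in Lemma A.3. This function decreases with $r$, so the argument covers all levels in $(1/2,\tau]$. Reflection covers the lower levels. Under C3, use $\Pr(|h^\top Z|>y)\ge1-2y$ for $\|h\|=1$. ∎

**Proof of Theorem 3.2.** Both consecutive differences of the three planes equal
$$
V=\int_0^1(2u-1)q_u\,du=\alpha+h^\top Z,
$$
for some $\alpha$ and $h$. The subgradient condition for (2.1) provides $\psi_u\in[0,1]$, equal to 1 on $\{Y<q_u\}$ and 0 on $\{Y>q_u\}$, such that
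$$
\int_0^1E\{(\psi_u-u)X\}f(u)\,du=0\quad\text{for all }f\in\mathcal S.
$$
Put $\pi=\int\psi_u\,du$ and $\chi=2\min(\pi,1-\pi)$. Testing against the coordinates of $\gamma-\int\gamma$ gives
$$
\frac\alpha2=E\int_0^1(\psi_u-\pi)(q_u-Y)\,du\ge\frac12E\Big(\chi\int_0^1|q_u-Y|\,du\Big)\ge\frac12E\chi|V|.
$$
Testing against $2u-1$ gives
$$
\frac16=E\int_0^1(2u-1)\psi_u\,du\le E\pi(1-\pi)\le\frac12E\chi.
$$
Hence $\int_0^{1/3}Q_{|V|}\le\alpha$, and so $\int_0^{1/3}Q_{|h^\top Z|}\le4\alpha/3$. The condition on $z$ now gives $\alpha+h^\top z\ge0$. ∎

**Proof of Proposition 3.1.** Write $q_v-q_u=\alpha+W$, where $W=h^\top Z$, and put $\chi=\psi_v-\psi_u$. Then $\chi\ge0$ on $\{W>-\alpha\}$ and $\chi\le0$ on $\{W<-\alpha\}$. Thus $\chi(\alpha-W)\le0$ on $\{|W|>\alpha\}$, and C2 gives
$$
(v-u)\alpha=E\chi(\alpha-W)\le E\{(\alpha-W)I(|W|\le\alpha)\}=\alpha\Pr(|W|\le\alpha).
$$
If $\alpha=0$, then $\chi W\ge0$ has mean zero, so $\chi$ vanishes outside $\{W=0\}$. In either case $\Pr(|W|\le\alpha)\ge v-u$. Hence $\alpha\ge Q_{|W|}(v-u)$, which proves sufficiency.

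For necessity, fix $h$ and put $W=h^\top Z$ and $\alpha=Q_{|W|}(v-u)$. By independent thinning, choose a subevent of $\{|W|\le\alpha\}$ with probability $v-u$, and set $Y=(\alpha+W)/2$ there. Split its complement by an independent coin into groups of masses $u$ and $1-v$. Set $Y=-|W|$ in the first and $Y=\alpha+|W|$ in the second.

By Lemma A.1(a), $q_u=0$ and $q_v=\alpha+W$ are regression quantiles. They are out of order wherever $h^\top z<-\alpha$. Apply this to both $h$ and $-h$. ∎

**Proof of Proposition 3.2.** Let $\pi=1/2$ if $z\ne0$. If $z=0$, let $\pi=2/3$ when the first coordinate of $Z$ is positive, and $\pi=1/3$ otherwise. Put $w=\tau\pi+(1-\tau)(1-\pi)$. In both cases, $x$ is not proportional to $E(wX)$. The affine function
$$
\ell(Z)=x^\top\{E(wXX^\top)\}^{-1}X
$$
is therefore nonconstant, and it is negative with positive probability.

Put $s=\epsilon+I\{\ell(Z)<0\}$ for some $\epsilon>0$. Given $Z$, let $Y=s/(\tau\pi)$ with probability $\pi$, and $Y=-s/\{(1-\tau)(1-\pi)\}$ otherwise. The expectile coefficient $\theta_t$ solves
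$$
E\big[X\{t(Y-X^\top\theta)_+-(1-t)(Y-X^\top\theta)_-\}\big]=0,
$$
so $\theta_\tau=0$. Strong convexity gives $\theta_t=O(|t-\tau|)$. Since $\Pr(Y=0)=0$, the equation can be differentiated at $t=\tau$. The derivative of $x^\top\theta_t$ there is $E\{|Y|\ell(Z)\}$, which is negative for small $\epsilon$. ∎

## References

Bassett, G., Koenker, R., 1982. An empirical quantile function for linear models with iid errors. *Journal of the American Statistical Association* 77, 407–415.

Bondell, H.D., Reich, B.J., Wang, H., 2010. Noncrossing quantile regression curve estimation. *Biometrika* 97, 825–838.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Carlier, G., Chernozhukov, V., Galichon, A., 2016. Vector quantile regression: an optimal transport approach. *Annals of Statistics* 44, 1165–1192.

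Chernozhukov, V., Fernández-Val, I., Galichon, A., 2010. Quantile and probability curves without crossing. *Econometrica* 78, 1093–1125.

Daouia, A., Gijbels, I., Stupfler, G., 2019. Extremiles: a new perspective on asymmetric least squares. *Journal of the American Statistical Association* 114, 1366–1381.

Daouia, A., Gijbels, I., Stupfler, G., 2022. Extremile regression. *Journal of the American Statistical Association* 117, 1579–1586.

Frumento, P., Bottai, M., 2016. Parametric modeling of quantile regression coefficient functions. *Biometrics* 72, 74–84.

Ghoshal, D., Chatterjee, S., 2026. An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.

Gutenbrunner, C., Jurečková, J., 1992. Regression rank scores and regression quantiles. *Annals of Statistics* 20, 305–330.

He, X., 1997. Quantile curves without crossing. *The American Statistician* 51, 186–192.

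Jiang, R., Yu, K., Wang, J., 2025. Semi-supervised learning for linear extremile regression. arXiv:2507.01314.

Koenker, R., 2005. *Quantile Regression*. Cambridge University Press.

Koenker, R., Bassett, G., 1978. Regression quantiles. *Econometrica* 46, 33–50.

Koenker, R., Portnoy, S., 1987. L-estimation for linear models. *Journal of the American Statistical Association* 82, 851–857.

Lovász, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30, 307–358.

Neocleous, T., Portnoy, S., 2008. On monotonicity of regression quantile functions. *Statistics and Probability Letters* 78, 1226–1229.

Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Schulze Waltrup, L., Sobotka, F., Kneib, T., Kauermann, G., 2015. Expectile and quantile regression—David and Goliath? *Statistical Modelling* 15, 433–456.
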